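# A compact nonlinear program for stationary ε-equilibria in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite $N$-person stochastic game, with limiting average or discounted payoffs and arbitrary ergodic structure, we construct a program of polynomial size on a unit cube, with a linear objective and quadratic constraints. Its minimum is always attained, and equals the infimum of those $\varepsilon$ for which a stationary $\varepsilon$-equilibrium exists. Any point with objective value $\varepsilon$ that violates the constraints by at most $\delta>0$ yields a stationary $(\varepsilon+C\delta)$-equilibrium. For rewards in $[0,1]$, the constant $C$ is polynomial in the length of the game's tables. In the limiting average case, deciding whether stationary $\varepsilon$-equilibria exist for all $\varepsilon>0$ is shown to be $\exists\mathbb R$-complete, and the corresponding gap problem NP-complete.

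*Key words:* Stochastic games, stationary equilibria, nonlinear programming, error bounds.

## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [10] carried the method of Mangasarian and Stone [19] over to stochastic games. Their main result [10, Theorem 3.2] identifies the stationary equilibria of a limiting average game with the feasible points of a nonlinear program at which the objective vanishes. As they point out, a small objective value need not indicate a near-equilibrium. Indeed, the infimum of their program can be zero in a game where every stationary strategy is far from equilibrium (Example 3.1 below). For two-person zero sum games they give a second program that does measure the distance from optimality, but its minimum need not be attained.

The obstacle is that limiting average payoffs are discontinuous in the strategies. A game may have stationary $\varepsilon$-equilibria for every $\varepsilon>0$ and none for $\varepsilon=0$ [9]. Moreover, good strategies may need probabilities that are doubly exponentially small in the number of states [15].

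We show that there is nevertheless a program that is exact, compact and stable, for any number of players (Theorem 3.2). Its feasible set projects onto the closure of the set of stationary strategies, taken together with their payoffs and bounds on their best reply values. It therefore characterizes stationary equilibria, stationary $\varepsilon$-equilibria, and the limits of their payoffs. It also obeys a linear error bound with a polynomial constant, even at infeasible points. This gives limiting average games a counterpart of the discounted estimate [10, Corollary 2.3]. The program is considerably larger than those of [10], and we make no claim about its numerical performance.

Exact conditions like those of [10] underlie the complexity results of Ummels and Wojtczak [22] and of Hansen and Sølvsten [16]. Work on approximate equilibria has instead used the floating point strategies of Frederiksen and Miltersen [11]. With these, Bose, Ibsen-Jensen and Totzke [6] obtained an $\mathrm{FNP}^{\mathrm{NP}}$ bound for a fixed number of players, in a model that also allows partial information. For turn-based games with terminal rewards, Asadi, Brice, Chatterjee and Thejaswini [1] showed that approximate existence under payoff constraints is NP-hard and lies in $\mathrm{NP}^{\mathrm{NP}}$. Our error bound places this problem in NP, for all limiting average games.

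The closest recent work concerns the value of zero sum games. Asadi and Chatterjee [2] certify bounds on the value by rounding the gaps between the values of states to a fixed relative precision. Asadi, Chatterjee, Ibsen-Jensen and Totzke [3] build on this to approximate the value in polynomial time. Their certificates are made for a prescribed accuracy, whereas ours is a single program that is exact and serves for all accuracies.

Several ingredients are borrowed. Section 2 rests on the stability of Markov chains under relative perturbations (Freidlin and Wentzell [13], Solan [21]), and shares its use of gaps with [2, 3]. Section 3 uses a monomial substitution that is standard in toric geometry and sector decomposition (see, e.g., [18]). Monomial strategies for zero sum games appear in [12, 20]. The new step is to let the program choose the substitution, in a way that keeps both its size and its error constant polynomial.

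## 1. Preliminaries and notation

A *stochastic game* $\Gamma$ has a set $S$ of $n$ states, a set $K$ of $N$ players, and finite action sets $A_s^k$. In state $s$, a joint action $\mathbf a\in A_s=\prod_kA_s^k$ gives player $k$ the reward $r_s^k(\mathbf a)$ and leads to state $s'$ with probability $q(s'|s,\mathbf a)$. Throughout, rewards are scaled to lie in $[0,1]$. Under a *joint stationary strategy* $f$, player $k$ chooses action $a$ with probability $f_s^k(a)$ at every visit to $s$.

Fix $\beta\in[0,1]$. Let $E_s^k(f,t)$ be the expected reward of player $k$ at stage $t$ when play starts in $s$. The payoff is

$$\phi_s^k(f)=(1-\beta)\sum_{t\ge0}\beta^tE_s^k(f,t)\quad\text{if }\beta<1,\qquad \phi_s^k(f)=\lim_{T\to\infty}\frac1T\sum_{t<T}E_s^k(f,t)\quad\text{if }\beta=1 .$$

Thus $\beta=1$ stands for the *limiting average* game.

When the other players follow $f$, player $k$ faces a Markov decision process (MDP). We denote its value by $\psi_s^k(f)$, and put

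$$\operatorname{reg}(f)=\max_{k,s}\,[\psi_s^k(f)-\phi_s^k(f)],\qquad \eta=\inf_f\operatorname{reg}(f).$$

The strategy $f$ is an *$\varepsilon$-equilibrium* if $\operatorname{reg}(f)\le\varepsilon$, and an *equilibrium* if $\operatorname{reg}(f)=0$. The set we shall describe is

$$W=\{(f,u,v): f\text{ a joint stationary strategy},\ u=\phi(f),\ \psi(f)\le v\le1\}.$$

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

Let $p$ be the least positive number among $\beta$, $1-\beta$, and all $r_s^k(\mathbf a)$, $1-r_s^k(\mathbf a)$ and $q(s'|s,\mathbf a)$. The *size* of the game is

$$L=nN\sum_s|A_s|+\lceil\log_2(1/p)\rceil+1 .$$

The data may be arbitrary reals. If they are rational and listed in full, $L$ is polynomially bounded in the input length. All constants hidden in $O(\cdot)$ are absolute.

We need two classical facts. First, a finite MDP with rewards $\rho(s,a)$ and transitions $P(s'|s,a)$ has a pure stationary policy that is optimal from all states. Its value vector $g$ satisfies

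$$(1-\beta)(\rho(s,a)-g_s)+\beta\sum_{s'}P(s'|s,a)(g_{s'}-g_s)\le0\quad\forall s,a. \tag{1.1}$$

If $\beta=1$, there is also a vector $t$ such that

$$\rho(s,a)-g_s+\sum_{s'}P(s'|s,a)(t_{s'}-t_s)\le0\quad\forall s,a \tag{1.2}$$

(see [4, 17]). Adding a constant, we may take $t\ge0$.

The second fact is the tree formula for Markov chains [13, Chapter 6, §3]. The weight of a directed forest is the product of the transition probabilities of its arcs.

- In an irreducible chain, the stationary probability of $s$ is the weight of the spanning trees directed towards $s$, divided by the weight of all rooted spanning trees.
- Suppose a set $R$ can be reached from every state. The probability of first entering $R$ at $s'$, starting from $s\notin R$, is the weight of the spanning forests with root set $R$ in which $s$ leads to $s'$, divided by the weight of all spanning forests with root set $R$.

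Let $\kappa\ge1$. To *damp* a transition between distinct states is to divide its probability by $\kappa$ and add the removed mass to the diagonal. A forest has at most one arc leaving each state. Hence damping transitions in at most $m$ rows multiplies every weight by a factor in $[\kappa^{-m},1]$. If $\pi$ is either of the above distributions and $\pi'$ is its counterpart after damping, it follows that

$$\pi\le\kappa^m\pi'. \tag{1.3}$$

## 2. Optimality conditions with relative errors

Small additive errors in (1.1) can change the payoff completely. Small relative errors cannot, once the positive and negative terms are separated. Write $x^+=\max(x,0)$.

**Lemma 2.1.** *Consider a Markov chain on $S$ with transition matrix $P$ and rewards $\rho\ge0$. Let $g\ge0$ and $\kappa\ge1$ satisfy*

$$(1-\beta)\rho_s+\beta\sum_{s'}P_{ss'}(g_{s'}-g_s)^+\le\kappa\Big[(1-\beta)g_s+\beta\sum_{s'}P_{ss'}(g_s-g_{s'})^+\Big]\quad\forall s. \tag{2.1}$$

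*If $\beta=1$, suppose also that for some vector $t$,*

$$\rho_s+\sum_{s'}P_{ss'}(t_{s'}-t_s)^+\le\kappa\Big[g_s+\sum_{s'}P_{ss'}(t_s-t_{s'})^+\Big]\quad\forall s. \tag{2.2}$$

*Then the payoff vector of the chain is at most $\kappa^{n+1}g$.*

**Proof.** Let $P'$ arise from $P$ by damping the transitions that increase $g$. Dividing (2.1) by $\kappa$ gives

$$(1-\beta)\rho/\kappa+\beta P'g\le g. \tag{2.3}$$

Suppose $\beta<1$. By iterating (2.3), the payoff under $P'$ is at most $\kappa g$. The discounted payoff is the expected value of $\rho$ at absorption in the chain that moves from $s$ to an absorbing copy of $s$ with probability $1-\beta$, and otherwise makes its usual transition. So (1.3), with $m=n$, gives the result.

Suppose $\beta=1$, and let $Z$ be a recurrent class. At a state minimizing $g$ over $Z$, the right side of (2.1) is zero, so every successor is again a minimizer. Hence $g$ has a constant value $g_Z$ on $Z$.

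Let $P''$ arise from the restriction of $P$ to $Z$ by damping the transitions that increase $t$. By (2.2), $\rho/\kappa+P''t-t\le g_Z$ on $Z$. Averaging against the stationary distribution of $P''$ shows that its average reward is at most $\kappa g_Z$. By (1.3), the average reward of $P$ on $Z$ is at most $\kappa^{|Z|+1}g_Z$.

Finally, let $R$ be the set of recurrent states. By (2.3), $P'g\le g$. Starting from $s$, the expected value of $g$ on entering $R$ is therefore at most $g_s$ under $P'$. By (1.3), it is at most $\kappa^{n-|R|}g_s$ under $P$. Since $|Z|\le|R|$ for every class $Z$, the two estimates give the result. □

We next take the numbers $(g_{s'}-g_s)^+$ as variables in their own right. Add a point $0$ to $S$, and extend every vector $g\ge0$ by $g_0=0$. The *difference matrix* $X_{ab}=(g_b-g_a)^+$ satisfies, for all $a,b,c\in S\cup\{0\}$,

$$X_{a0}\le0,\qquad X_{ab}X_{ba}\le0,\qquad X_{ab}+X_{bc}+X_{ca}\le X_{ba}+X_{cb}+X_{ac}. \tag{2.4}$$

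A *$\kappa$-solution* of a system of inequalities is a nonnegative point at which each left side is at most $\kappa$ times the corresponding right side. Two nonnegative numbers are *within a factor* $\kappa$ if each is at most $\kappa$ times the other.

**Lemma 2.2.** *Every $\kappa$-solution $X$ of (2.4) is, entry by entry, within a factor $\kappa^n$ of the difference matrix of some vector $g\ge0$.*

**Proof.** Write $a\preceq b$ if $X_{ba}=0$. By the second condition, any two points are comparable. Suppose $a\preceq b\preceq c$ and $X_{ca}>0$. Then $X_{ac}=0$, so the third condition has a positive left side and a zero right side, which is impossible. Thus $\preceq$ is transitive. By the first condition, we can number the points so that $0\preceq1\preceq\dots\preceq n$.

For $a<b<c$, apply the third condition to $(a,b,c)$ and to $(a,c,b)$. This shows that $X_{ac}$ is within a factor $\kappa$ of $X_{ab}+X_{bc}$. Put $g_b=\sum_{a<b}X_{a,a+1}$. By induction on $b-a$, the entry $X_{ab}$ is within a factor $\kappa^{b-a-1}$ of $g_b-g_a$ whenever $a<b$. For $a\ge b$, both $X_{ab}$ and $(g_b-g_a)^+$ are zero. □

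With a joint strategy $f$ and a player $k$ we associate three MDPs, indexed by $j=(k,1),(k,2),(k,3)$.

- The first is the MDP that player $k$ faces against $f$. Its value is $\psi^k(f)$.
- The second has one action in each state, namely to follow $f$, and has rewards $r^k$. Its value is $\phi^k(f)$.
- The third is the second with every $r_s^k(\mathbf a)$ replaced by $1-r_s^k(\mathbf a)$. Its value is $1-\phi^k(f)$.

Expanded over joint actions, their rewards $\rho^j(s,a)$ and transitions $P^j(s'|s,a)$ are polynomials in $f$ of degree at most $N$, with nonnegative coefficients.

Consider the following system in nonnegative variables $f,u,v,X^j,Y^j$. Every $X^j$ and $Y^j$ satisfies (2.4), and for all indices

$$f_s^k(a)\le1,\quad u_s^k\le1,\quad v_s^k\le1, \tag{2.5}$$

$$\sum_af_s^k(a)\le1,\qquad 1\le\sum_af_s^k(a), \tag{2.6}$$

$$(1-\beta)\rho^j(s,a)+\beta\sum_{s'}P^j(s'|s,a)X^j_{ss'}\le(1-\beta)X^j_{0s}+\beta\sum_{s'}P^j(s'|s,a)X^j_{s's}, \tag{2.7}$$

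$$\rho^j(s,a)+\sum_{s'}P^j(s'|s,a)Y^j_{ss'}\le X^j_{0s}+\sum_{s'}P^j(s'|s,a)Y^j_{s's}\qquad(\text{only if }\beta=1), \tag{2.8}$$

$$X_{0s}^{(k,1)}\le v_s^k,\qquad X_{0s}^{(k,2)}\le u_s^k,\qquad X_{0s}^{(k,3)}+u_s^k\le1. \tag{2.9}$$

Expand each side as a sum of terms, without collecting like terms, and drop those with coefficient zero. Every remaining coefficient lies in $[p^2,1]$. It can thus be written as $c2^{-e}$, with $c\in(\frac12,1]$ and an integer $0\le e\le2L$. Replace it by $ch^e$, where $h$ is one further variable, and add the inequalities $h\le\frac12$ and $\frac12\le h$.

Call the resulting system $\Sigma$. It has $L^{O(1)}$ variables and terms. Its coefficients lie in $[\frac12,1]$, and its degree is at most $D=3L$. Put $M=2(n+1)(D+n+1)$.

**Proposition 2.3.** (a) *Every point of $W$ extends to a solution of $\Sigma$.*

(b) *Given a $\kappa$-solution of $\Sigma$, let $\bar f_s^k(a)=f_s^k(a)/\sum_{a'}f_s^k(a')$. Then $\bar f$ is within a factor $\kappa$ of $f$, and*

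$$\|\phi(\bar f)-u\|\le\kappa^{M+1}-1,\qquad\psi(\bar f)\le v+\kappa^{M+1}-1 .$$

*In particular, every solution of $\Sigma$ has $(f,u,v)\in W$.*

**Proof.** (a) Take $h=\frac12$. Let $X^j$ and $Y^j$ be the difference matrices of the vectors $g$ and $t$ of (1.1) and (1.2) for MDP $j$. If $\beta<1$, take $Y^j=0$.

(b) The first assertion follows from (2.6). Also, $h$ is within a factor $\kappa$ of $\frac12$. In (2.7) and (2.8), replace $f$ by $\bar f$ and $h$ by $\frac12$. Replace $X^j$ and $Y^j$ by the difference matrices of vectors $g^j$ and $t^j$ supplied by Lemma 2.2. Each term changes by a factor of at most $\kappa^{D+n}$.

Consequently, (2.1) and (when $\beta=1$) (2.2) hold for every pure stationary policy of MDP $j$ at $\bar f$, with $\kappa^{1+2D+2n}$ in place of $\kappa$. By Lemma 2.1, the value of this MDP at $s$ is at most

$$\kappa^{(n+1)(1+2D+2n)}g^j_s\le\kappa^{M-1}X_{0s}^j .$$

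Now (2.9) gives

$$\psi(\bar f)\le\kappa^Mv,\qquad\phi(\bar f)\le\kappa^Mu,\qquad1-\phi(\bar f)+u\le\kappa^M .$$

Since $u,v\le\kappa$, the stated bounds follow. □

## 3. Limiting average and discounted games

We first show that the program of [10] cannot measure the distance from equilibrium. That program minimizes

$$\sum_{k,s}\Big[v_s^k-\sum_{s'}q(s'|s,f)v_{s'}^k\Big]$$

over strategies $f$ and vectors $v,t,w$. It requires (1.1) and (1.2) for $(v^k,t^k)$ in the MDP of player $k$, together with $v_s^k+w_s^k=r_s^k(f)+\sum_{s'}q(s'|s,f)w_{s'}^k$.

**Example 3.1.** Consider the Big Match [5], with $\beta=1$. In the state $s_0$, player 1 chooses *stay* or *quit*, and player 2 chooses *left* or *right*. Staying keeps the game in $s_0$, and pays player 1 the amount 1 against left and 0 against right. Quitting leads to an absorbing state, and pays him 0 forever against left and 1 forever against right. The two players' rewards always sum to 1.

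Player 2 can hold any stationary strategy of player 1 to payoff 0, by playing right if he never quits and left otherwise. Player 1 can obtain at least $\frac12$ against any stationary strategy of player 2. Hence $\eta\ge\frac14$.

Now let player 1 quit with probability $\theta>0$. Put $t=0$, $v_{s_0}^k=1$ and $w_{s_0}^k=(r_{s_0}^k(f)-1)/\theta$. In the absorbing states, let $v$ equal the reward and let $w=0$. This point is feasible in the program of [10] and has objective value $\theta$. So that program has infimum zero.

The system $\Sigma$ has the required stability, but only for relative errors, and its variables are unbounded. The following theorem removes both restrictions. A point of NLP 3.3 below is called *positive* if all its variables $y_{l0}$ are positive.

**Theorem 3.2.** *Let $\Gamma$ be a finite stochastic game with rewards in $[0,1]$, and let $\beta\in[0,1]$. NLP 3.3 has a linear objective, constraints of degree at most two, and all variables in $[0,1]$. The numbers of its variables and constraints, and the absolute values of its coefficients, are $L^{O(1)}$. Moreover:*

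(a) *A triple $(f,u,v)$ extends to a feasible point if and only if it lies in the closure of $W$. It extends to a positive feasible point if and only if it lies in $W$.*

(b) *There is a constant $C=L^{O(1)}$ with the following property. Let $\delta>0$, and let a point of the unit cube, with components $f,u,v,\varepsilon$, violate no constraint by more than $\delta$. Then this point yields a joint stationary strategy $\bar f$ with*

$$\|\bar f-f\|\le C\delta,\quad\|\phi(\bar f)-u\|\le C\delta,\quad\psi(\bar f)\le v+C\delta,\quad\operatorname{reg}(\bar f)\le\varepsilon+C\delta .$$

(c) *The minimum of NLP 3.3 is attained, and equals $\eta$.*

To state the program, denote the variables of $\Sigma$ by $x_1,\dots,x_d$, and write its $i$th inequality as

$$\sum_{\tau\in T_i}c_\tau x^{\alpha_\tau}\le0 .$$

The sets $T_i$ of terms are disjoint, and $\alpha_\tau$ is the exponent vector of the term $\tau$. We have $\frac12\le|c_\tau|\le1$, with $c_\tau$ positive for terms of the left side and negative for terms of the right side. Let $B$ be the least integer with $2^B>(2D)^{d+1}$.

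The program represents $x_\nu$ implicitly as $\sigma_\nu\prod_ly_{l0}^{E_{\nu l}}$. It stores the monomials of each inequality only after dividing them by a common scale.

**NLP 3.3.** For $1\le\nu,l\le d$ and $0\le b<B$, the variables are:

- numbers $\varepsilon,y_{lb},z_\tau,\lambda_\tau\in[0,1]$;
- binary variables $\sigma_\nu$;
- integers $E_{\nu l}$ and $o_{il}$ of absolute value less than $2^B$;
- integers $e_{\tau l}=\sum_b2^be_{\tau lb}$, with binary digits $e_{\tau lb}$.

If $i$ is one of the inequalities $x_\nu\le1$ in (2.5), then all $o_{il}$ are fixed at zero. The variable $z_\tau$ for the term $x_\nu$ of that inequality takes the name of $x_\nu$. This defines the components $f,u,v$ of the program.

$$\text{minimize}\quad\varepsilon$$

subject to

(i) $\ v_s^k-u_s^k\le\varepsilon\quad\forall k,s$,

(ii) $\ \sum_{\tau\in T_i}c_\tau z_\tau\le0\quad\forall i$,

(iii) $\ \lambda_\tau\le\sum_{\tau'\in T_i}z_{\tau'}\quad\forall i,\ \tau\in T_i$,

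(iv) $\ e_{\tau l}=\sum_\nu\alpha_{\tau\nu}E_{\nu l}-o_{il}\quad\forall i,\ \tau\in T_i,\ l$,

(v) $\ y_{l,b+1}=y_{lb}^2\quad\forall l,\ b<B-1$,

(vi) $\ \lambda_\tau=\prod_{\nu:\,\alpha_{\tau\nu}>0}\sigma_\nu,\qquad z_\tau=\lambda_\tau\prod_{l,b}(1-e_{\tau lb}+e_{\tau lb}y_{lb})\quad\forall\tau$.

Three conventions complete the definition.

*Integers.* Only binary digits are actual variables. A signed integer is the difference of two $B$-digit numbers. A binary variable is a variable $w\in[0,1]$ with the constraint $w(1-w)=0$.

*Products.* In (vi), each factor $1-e_{\tau lb}+e_{\tau lb}y_{lb}$ and each partial product is a new variable in $[0,1]$, defined by a quadratic equation. An empty product equals 1.

*Carries.* Each equation (iv) has the form $\sum_ma_mw_m=0$. Here the $w_m$ are $B$-digit numbers with digits $w_{mb}$, and the $a_m$ are integers with $\sum_m|a_m|\le G=2D+3$. The equation is imposed column by column, as

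$$\sum_ma_mw_{mb}+\chi_b=2\chi_{b+1}\quad(0\le b<B),\qquad\chi_0=\chi_B=0. \tag{3.1}$$

Each carry $\chi_b$ with $0<b<B$ is written as a sum of $2G$ binary variables, minus $G$.

Summing (3.1) with weights $2^b$ gives the original equation. Conversely, if that equation holds, then $\chi_b=2^{-b}\sum_{b'<b}2^{b'}\sum_ma_mw_{mb'}$ is an integer in $[-G,G]$, and these integers satisfy (3.1). The two forms are therefore equivalent, and (3.1) has only small coefficients.

Repeated squaring can magnify an error in $y_{l0}$ exponentially. However, an approximate solution of (v) is always close to some exact solution.

**Lemma 3.4.** *Let $0<\delta\le\frac14$, and let $y_0,\dots,y_{B-1}\in[0,1]$ satisfy $|y_{b+1}-y_b^2|\le\delta$. Then there is $\bar y\in(0,1]$ with $|\bar y^{2^b}-y_b|\le B\delta$ for all $b$.*

**Proof.** It suffices to specify one member of the sequence $\bar y_b=\bar y^{2^b}$. Let $m$ be the first index with $y_m\le\frac12$, and set $\bar y_m=\min(y_m+\delta,\frac12)$. If there is no such index, set $m=B-1$ and $\bar y_m=y_m$. In both cases $\bar y_m>0$. With $\Delta_b=|\bar y_b-y_b|$, we have $\Delta_m\le\delta$.

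For $m\le b<B-1$, both $y_b$ and $\bar y_b$ are at most $\frac12$. Hence

$$\Delta_{b+1}\le(\bar y_b+y_b)\Delta_b+\delta\le\Delta_b+\delta .$$

If $m>0$, then $y_{m-1}>\frac12$, which gives $\bar y_m\ge\frac14$. So for $b<m$, both $y_b$ and $\bar y_b$ are at least $\frac12$. Hence

$$\Delta_b\le|\bar y_b^2-y_b^2|\le\Delta_{b+1}+\delta .$$

It follows that $\Delta_b\le(1+|b-m|)\delta\le B\delta$. □

**Proof of Theorem 3.2.** The assertions on the form and size of the program follow from its definition, because $d$, $D$, $B$ and the number of terms are $L^{O(1)}$. Given binary values $\sigma$, call a term $\tau$ *live* if $\sigma_\nu=1$ for every variable $x_\nu$ occurring in it.

*Step 1. Every point of $W$ extends to a positive feasible point.*

Extend the point to a solution $x$ of $\Sigma$, by Proposition 2.3(a). Let $J=\{\nu:x_\nu>0\}$, let $\sigma$ be the indicator of $J$, and put $\xi_\nu=-\log x_\nu$ for $\nu\in J$.

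For each inequality $i$ that has a live term, choose a live term $\tau(i)\in T_i$ maximizing $x^{\alpha_\tau}$. For the inequalities (2.5), choose the constant term. Fix a closed orthant of $\mathbb R^J$ containing $\xi$, and consider the vectors $\xi'$ in that orthant with

$$(\alpha_\tau-\alpha_{\tau(i)})\cdot\xi'\ge0\quad\text{for all }i\text{ and all live }\tau\in T_i. \tag{3.2}$$

They form a pointed polyhedral cone that contains $\xi$.

The rows defining this cone are integer vectors of $\ell_1$-norm at most $2D$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with entries at most $H=(2D)^{d-1}$ in absolute value. By Carathéodory's theorem,

$$\xi=\sum_{l=1}^d\theta_lE_l,\qquad\theta_l\ge0,$$

where each $E_l=(E_{\nu l})_{\nu\in J}$ is such a generator or is zero.

For $\nu\notin J$, set $E_{\nu l}=2DH$. Put $y_{lb}=\exp(-2^b\theta_l)$. Put $o_{il}=\alpha_{\tau(i)}\cdot E_l$, or $o_{il}=0$ if inequality $i$ has no live term. Then $|o_{il}|\le DH$, and $o_{il}=0$ for the inequalities (2.5).

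Define $e_{\tau l}$ by (iv). For a live term it is nonnegative by (3.2). For any other term it is at least $2DH-DH-DH=0$. In both cases it is at most $2D^2H+DH<2^B$.

Define $\lambda$ and $z$ by (vi). Terms that are not live have $z_\tau=0$. A live term $\tau\in T_i$ has

$$z_\tau=\prod_ly_{l0}^{e_{\tau l}}=x^{\alpha_\tau}/x^{\alpha_{\tau(i)}} .$$

Thus (ii) holds because $x$ solves $\Sigma$, and (iii) holds because $z_{\tau(i)}=1$. The components $f,u,v$ have their prescribed values. Finally, (i) holds with $\varepsilon=\max_{k,s}(v_s^k-u_s^k)\in[0,1]$.

*Step 2. The error bound.*

We may assume $\delta\le\delta_0$, where $\delta_0=L^{-O(1)}$ is small enough for the estimates below. For larger $\delta$, any strategy satisfies (b) once $C\ge1/\delta_0$.

Round every binary variable to the nearer of 0 and 1. This moves it by at most $2\delta$. The residual of each equation (3.1) is now an integer of absolute value at most $L^{O(1)}\delta<1$. So the rounded integers satisfy (iv) exactly.

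By Lemma 3.4, replace each sequence $(y_{lb})_b$ by $(\bar y_l^{2^b})_b$ with $\bar y_l>0$. This moves each entry by at most $B\delta$. Recompute the products (vi) exactly, obtaining $\bar\lambda$ and $\bar z$. A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors, and each defining equation contributes a further error of at most $\delta$. Therefore

$$\|\bar\lambda-\lambda\|,\ \|\bar z-z\|\le L^{O(1)}\delta. \tag{3.3}$$

Using the rounded values, define

$$x_\nu=\sigma_\nu\prod_l\bar y_l^{E_{\nu l}},\qquad\mu_i=\prod_l\bar y_l^{o_{il}}>0. \tag{3.4}$$

By (iv) and (vi), $\bar z_\tau=x^{\alpha_\tau}/\mu_i$ for every $\tau\in T_i$.

Let $U$ and $V$ be the left and right sides of the $i$th inequality of $\Sigma$ at $x$, each divided by $\mu_i$. If the inequality has no live term, then $U=V=0$. Otherwise (iii) and (3.3) give $\sum_{\tau\in T_i}\bar z_\tau\ge\frac12$, and hence $U+V\ge\frac14$. By (ii) and (3.3), $U-V\le\delta_1$, where $\delta_1=L^{O(1)}\delta\le\frac18$. It follows that $V\ge\frac1{16}$, and so

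$$U\le(1+16\delta_1)V .$$

Thus $x$ is a $\kappa$-solution of $\Sigma$ with $\kappa=1+16\delta_1$.

For the inequalities (2.5) we have $\mu_i=1$. By (3.3), the components $f,u,v$ of $x$ are therefore within $L^{O(1)}\delta$ of those of the given point. Let $\bar f$ be the strategy obtained from $x$ in Proposition 2.3(b). Since $\kappa^{M+1}-1\le L^{O(1)}\delta$, that proposition gives the first three bounds in (b). The fourth follows from these and (i), after enlarging $C$.

*Step 3. Parts* (a) *and* (c).

At a positive feasible point, use (3.4) with $\bar y_l=y_{l0}$. Then $z_\tau=x^{\alpha_\tau}/\mu_i$, so $x$ solves $\Sigma$ and has the same components $f,u,v$. By Proposition 2.3, $(f,u,v)\in W$. Together with Step 1, this proves the second statement of (a).

The feasible set is compact. Its projection contains $W$, and so contains the closure of $W$. Conversely, apply (b) to a feasible point and let $\delta\downarrow0$. The triples $(\bar f,\phi(\bar f),\min(v+C\delta,1))$ lie in $W$ and converge to $(f,u,v)$. This completes (a).

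By compactness, the minimum is attained. By (a), it equals the infimum of $\max_{k,s}(v_s^k-u_s^k)$ over $W$, which is $\eta$. □

The case $\varepsilon=0$ of the first statement below characterizes the same objects as [10, Theorem 3.2].

**Corollary 3.5.** *For $\varepsilon\ge0$, a joint stationary strategy $f$ is an $\varepsilon$-equilibrium with payoffs $u$ if and only if $(f,u)$ extends to a positive feasible point of NLP 3.3 with objective value at most $\varepsilon$.*

*Stationary $\varepsilon$-equilibria exist for every $\varepsilon>0$ if and only if the minimum of NLP 3.3 is zero. In that case, the limit points of their payoffs as $\varepsilon\downarrow0$ are exactly the $u$-components of the global minima.*

**Proof.** The first statement follows from Theorem 3.2(a), taking $v=\psi(f)$ for the direct implication. The second is Theorem 3.2(c).

If $\operatorname{reg}(f_m)\to0$ and $\phi(f_m)\to u$, then a subsequence of $(f_m,\phi(f_m),\psi(f_m))$ converges to some $(f,u,u)$. By Theorem 3.2(a), this triple extends to a feasible point with objective value zero. The converse follows from Theorem 3.2(b). □

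A single global minimum also provides best stationary strategies to every accuracy.

**Corollary 3.6.** *There are numbers $c_s^k(a)\ge0$ and integers $m_s^k(a)$ with $L^{O(1)}$ binary digits such that the strategies $f_\theta$, with probabilities proportional to $c_s^k(a)\,\theta^{m_s^k(a)}$, satisfy $\operatorname{reg}(f_\theta)\le\eta+L^{O(1)}\theta$ for $0<\theta\le1$.*

**Proof.** Carry out Step 2 at a global minimum, with $\delta=\theta$. Instead of using Lemma 3.4, take $\bar y_l=y_{l0}$ if $y_{l0}>0$, and $\bar y_l=\theta$ otherwise. This moves each $y_{lb}$ by at most $\theta$, and (3.4) has the stated form. □

**Remark.** With the objective $\sum_{k,s}(v_s^k-u_s^k)$, the minimum of NLP 3.3 is the infimum of $\sum_{k,s}[\psi_s^k(f)-\phi_s^k(f)]$. For two-person zero sum games, this sum is the distance from optimality used in [10, Section 4]. For $\beta<1$, the constant $C$ grows polynomially in $\log(1/(1-\beta))$, whereas the estimate in [10, Corollary 2.3] for the smaller program given there carries the factor $1/(1-\beta)$.

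## 4. Deciding existence in limiting average games

In this section $\beta=1$. Games are given by full tables of rational numbers in binary, and the number of players is part of the input. NLP 3.3 can then be written down in polynomial time. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals.

An instance of the *gap problem* consists of a game, rationals $\varepsilon_0\ge0$ and $\gamma>0$ in binary, a set $S'\subseteq S$ of initial states, and closed rational intervals $I_s^k$. The task is to distinguish between two cases:

- *Yes.* Some stationary $f$ has $\psi_s^k(f)-\phi_s^k(f)\le\varepsilon_0$ and $\phi_s^k(f)\in I_s^k$ for all $k\in K$ and $s\in S'$.
- *No.* There is no such $f$, even when $\varepsilon_0$ is increased by $\gamma$ and each interval is extended by $\gamma$ at both ends.

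The problem of [1] is a special case, since terminal rewards can be represented by absorbing states.

**Theorem 4.1.** (a) *The gap problem is NP-complete. Even for two players, five states and deterministic transitions, it is NP-hard to distinguish games with a stationary equilibrium from games with $\eta\ge\frac1{12}$.*

(b) *Deciding whether $\eta=0$ is $\exists\mathbb R$-complete. Hardness holds for three players.*

For the lower bounds we enforce a payoff demand by attaching a game without an equilibrium, as is done in [16]. A *test for player $k$ at state $s$* is a new copy of the Big Match, with player $k$ in the role of player 1 and some other player in the role of player 2. Player $k$ has one additional action, *go*, which leads to $s$. Any remaining players have one action and zero rewards in the new states.

**Lemma 4.2.** *Every stationary $\varepsilon$-equilibrium of the enlarged game has $\phi_s^k\ge\frac12-2\varepsilon$. Every stationary equilibrium of the original game with $\phi_s^k\ge\frac12$ extends to a stationary equilibrium of the enlarged game.*

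**Proof.** Consider play from the state $s_0$ of the test. Player $k$ can obtain at least $\frac12$ by always staying or by quitting. So his payoff in an $\varepsilon$-equilibrium is at least $\frac12-\varepsilon$.

If he always stays, his payoff equals the opponent's gain from switching to right, and is at most $\varepsilon$. Otherwise, let $\pi$ be the probability that he leaves $s_0$ by quitting, and let $\theta$ be the probability of right. His payoff is $\pi\theta+(1-\pi)\phi_s^k$, and the opponent gains $\pi\theta$ by switching to left. In both cases his payoff is at most $\varepsilon+\phi_s^k$. This proves the first statement.

For the second, let player $k$ choose go, and let the opponent mix equally. Staying and quitting both yield $\frac12$, and the opponent's choice at $s_0$ has no effect. □

**Proof of Theorem 4.1.** *Upper bounds.* By Theorem 3.2(c), $\eta=0$ if and only if the constraints of NLP 3.3 have a solution with $\varepsilon=0$. This gives membership in $\exists\mathbb R$.

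For the gap problem, put $\delta=\gamma/(2C+1)$. A certificate is a rational point of the cube that violates, by at most $\delta$, the constraints of NLP 3.3 and the conditions

$$v_s^k-u_s^k\le\varepsilon_0,\qquad u_s^k\in I_s^k\qquad(k\in K,\ s\in S').$$

By Theorem 3.2(b), a No instance has no certificate. By Theorem 3.2(a), a Yes instance has a real point that satisfies all these conditions exactly. The constraint functions have Lipschitz constants $L^{O(1)}$ on the cube. Rounding each coordinate to $O(\log(2+L/\gamma))$ binary digits therefore gives a certificate, and it can be checked in polynomial time.

*NP-hardness.* We use literals, variables and clauses as actions, following Conitzer and Sandholm [8]. Given a formula in conjunctive normal form, take a state $s$ and an absorbing state with zero rewards. In $s$, player 1 chooses a literal or a variable. Player 2 chooses a literal, a clause, or the action *safe*. The rewards are:

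| | literal | clause | safe |
|---|---|---|---|
| **literal** | $(\frac12,\frac12)$ | $(0,1)$ | $(0,\frac12)$ |
| **variable** | $(1,0)$ | $(0,0)$ | $(0,\frac12)$ |

Three kinds of action pairs *conflict*: a literal and its negation, a variable and one of its literals, and a literal and a clause containing it. A conflict leads to the absorbing state. Otherwise the game stays in $s$. Attach a test for player 1 at $s$, which brings the number of states to five.

Suppose the formula has a satisfying assignment. Let both players mix uniformly over its true literals, for payoffs $(\frac12,\frac12)$. True literals and safe yield $\frac12$. Every other pure stationary deviation eventually produces a conflict and yields 0. By Lemma 4.2, the game has a stationary equilibrium.

Suppose the formula is unsatisfiable, and consider a stationary $\varepsilon$-equilibrium. We claim that $\phi_s^1\le4\varepsilon$. If a conflict has positive probability, then $\phi_s^1=0$, so assume that none does. Let $\pi_k$ be the probability that player $k$ chooses a literal. Then $\phi_s^1\le\pi_2$. Player 2 can move her probability on literals to safe, so

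$$(1-\pi_1)\pi_2/2\le\varepsilon. \tag{4.1}$$

If player 2 uses a literal of every variable, then the literals used by player 1 are consistent, and some clause contains none of them. Player 2 can then move her probability on literals to that clause. Otherwise, player 1 can move his probability on literals to a variable of which player 2 uses no literal. In either case the move creates no conflict and gains $\pi_1\pi_2/2$. Thus $\pi_1\pi_2/2\le\varepsilon$.

Adding (4.1) gives $\pi_2\le4\varepsilon$, which proves the claim. By Lemma 4.2, $4\varepsilon\ge\frac12-2\varepsilon$, that is, $\varepsilon\ge\frac1{12}$.

*$\exists\mathbb R$-hardness.* It is $\exists\mathbb R$-hard to decide whether a three-person game in strategic form has a Nash equilibrium paying every player at least a given amount [14]. Apply an increasing affine map that takes this amount to $\frac12$ and all payoffs into $[0,1]$. Let the game be played repeatedly in an absorbing state $s$, and attach a test at $s$ for each player.

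If the required Nash equilibrium exists, then $\eta=0$ by Lemma 4.2. Conversely, suppose $\eta=0$. By the same lemma, the strategic game has $\varepsilon$-equilibria with all payoffs at least $\frac12-2\varepsilon$, for every $\varepsilon>0$. Any limit point as $\varepsilon\downarrow0$ is a Nash equilibrium of the required kind. □

**Remark.** Membership in $\exists\mathbb R$ can also be approached through the elimination of infinitesimal quantifiers for rational inputs [7], and we expect that the certificates of [2] can be adapted to give membership in NP. Here both memberships follow directly from Theorem 3.2, which itself holds for arbitrary real data.
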